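# Sublinear-Time Multi-Class Prediction Based on an Entropy Integral of Class-Pair Geometric Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

A $c$-class support vector machine evaluates about $c$ linear functions to classify one input. We study how much of this work can be saved by large class-pair geometric margins. Inputs lie in the unit ball, and each input that respects the margins must be classified correctly with a prescribed constant probability.

Suppose that each class has margin below $s$ to at most $c^{1-h(s)}$ classes, and let $\mathcal E=\int_0^1\sqrt{h(s)}\,ds$. We construct an index of almost linear size that reduces the expected number of evaluations to $c^{1-\Omega(\mathcal E^2)+\epsilon}$. It applies in every dimension, to both all-together and one-versus-one classifiers. For every fixed nonzero $h$ that vanishes above $1/2$, the saving $\mathcal E^2$ in the exponent is optimal up to an absolute constant, in the worst case over pairwise separable classes.

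If all margins are at least $\gamma<1/\sqrt2$, we obtain the exact exponent. For an index of size $c^{1+\rho+o(1)}$ it is $\big(\sqrt{1-2\gamma^2}-\gamma\sqrt{2\rho}\big)_+^2$, and it cannot be improved even for linear classifiers. Both lower bounds concern filter trees, which are data-dependent search trees with low-degree tests, of depth at most a small power of $c$. Our constructions belong to this model.

**Keywords:** Multi-class classification, Class-pair geometric margin, Sublinear-time prediction, Time–space trade-off, Majorizing measures

## 1 Introduction

A multi-class linear classifier has one geometric margin for each pair of classes. Tatsumi and Tanino (2014) treat these margins as separate objectives of a support vector machine (SVM). Kusunoki and Tatsumi (2023) aggregate them by a norm of their reciprocals, and support that choice by a generalization bound. Their work raises a broader question: what does a vector of class-pair margins guarantee, and which aggregate of it matters? We answer this question for the time needed to classify an input.

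An all-together classifier computes $c$ scores. A one-versus-one (OVO) classifier needs $c-1$ comparisons when they are arranged as a knock-out tournament (Platt et al (2000)). Two approaches reduce this work when $c$ is large. Label trees route the input to a short list of candidates (Bengio et al (2010); Choromanska and Langford (2015); Daumé et al (2017)). The error bounds in the last two papers assume that a weak learner succeeds at every node. The other approach applies near neighbor or maximum inner product search to the weight vectors (Shrivastava and Li (2014); Pham (2020)). For near neighbor search, Andoni et al (2017) obtained time–space exponents that are optimal in a hashing model; see also Becchetti et al (2026).

These search results identify the best class only if its score exceeds the others by an amount comparable to the norms of the weight vectors. A geometric margin $\gamma$ does not give such a gap. It gives $\gamma\|w_y-w_{y'}\|$, which can be arbitrarily small relative to those norms. An OVO classifier has no class scores at all. Random projection followed by table lookup, as in Kushilevitz et al (2000), does apply to a uniform geometric margin, but a polynomial speed-up then costs a polynomial factor in storage.

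Our first result covers unequal margins, and the smallest margins may be arbitrarily close to zero. With almost linear storage, the best speed-up that filter trees can guarantee is $c^{\Theta(\mathcal E^2)}$, where $\mathcal E$ is an entropy integral of the class-pair margins. Theorem 6 gives the upper bound on the cost. Theorem 10 gives the lower bound, for pairwise separable classes and margin profiles that vanish above $1/2$. The construction uses a tree of random Gaussian directions and labels its leaves by solving convex programs. The majorizing measure theorem then relates its cost to the margins.

Our second result is the exact time–space trade-off of filter trees under a uniform margin $\gamma$ (Theorems 7 and 9). Up to factors $c^{\epsilon}$, linear storage gives time $c^{1-2\gamma^2}$, and storage $c^{1/(2\gamma^2)}$ gives constant time. These are the exponents of Andoni et al (2017) for random points and a query of correlation $\sqrt2\gamma$ with one of them. In this model, therefore, arbitrary separated convex sets are no harder to search than random points. Both lower bounds allow trees that depend on the data in any way, with depth up to a small power of $c$.

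Several ingredients are borrowed. Gaussian filters and their arrangement for fast enumeration come from Becker et al (2016) and Andoni et al (2017). Pham (2020) stores the top-scoring items for Gaussian directions. Balancing cells by additive weights is semi-discrete optimal transport (Aurenhammer et al (1998)), and its connection with Gaussian suprema goes back to Fernique (1976). Section 4 follows the scheme of alternating filters with cluster removal (Andoni and Razenshteyn (2015); Andoni et al (2017)), and adds a splitting step for convex sets. The lower bounds use hypercontractivity as in Panigrahy et al (2010) and Andoni et al (2017), and a counting argument for data dependence as in Andoni and Razenshteyn (2016).

Section 2 defines margin profiles and filter trees. Section 3 treats arbitrary profiles, and Section 4 treats uniform margins. Section 5 proves the lower bounds, and Section 6 lists the remaining questions.

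## 2 Class-Pair Geometric Margins and Filter Trees

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge3$, and let $B$ be the closed Euclidean unit ball of $\mathbf R^n$. We write $t_+=\max\{t,0\}$. The letter $g$ denotes a standard Gaussian vector. Constants in $O(\cdot)$ may depend on fixed parameters such as $\epsilon,\gamma,\rho$, but not on $c$ or $n$.

### 2.1 Class Systems and Margin Profiles

**Definition 1** (Class system) A class system is a family $X=(X_y)_{y\in\mathcal Y}$ of nonempty compact subsets of $B$. With $C_y=\operatorname{conv}X_y$, its class-pair margins are
$$\mu_{yy'}=\tfrac12\operatorname{dist}(C_y,C_{y'}).$$

A trained classifier defines a class system. Let $f_{yy'}=-f_{y'y}$ be the signed distance to its boundary hyperplane for the pair $(y,y')$. For an OVO classifier these hyperplanes are unrelated. For a linear classifier with scores $w_y^\top x+b_y$ and distinct weight vectors,
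$$f_{yy'}(x)=\frac{(w_y-w_{y'})^\top x+b_y-b_{y'}}{\|w_y-w_{y'}\|}.$$
Choose numbers $\gamma_{yy'}=\gamma_{y'y}>0$, for instance the margins attained on a separable training set. The margin regions are
$$X_y=\{x\in B\mid f_{yy'}(x)\ge\gamma_{yy'}\text{ for all }y'\ne y\}.\tag{1}$$
If they are nonempty, they form a class system with $\mu_{yy'}\ge\gamma_{yy'}$.

**Definition 2** (Margin profile) A profile is a nonincreasing function $h:(0,1]\to[0,1]$. A class system has profile $h$ if
$$|\{y'\in\mathcal Y\mid\mu_{yy'}<s\}|\le c^{1-h(s)}\qquad\text{for all }y\in\mathcal Y,\ s\in(0,1].$$
The count includes $y$ itself. The entropy integral of $h$ is
$$\mathcal E(h)=\int_0^1\sqrt{h(s)}\,ds.$$

A uniform margin $\gamma$ corresponds to $h=1_{(0,\gamma]}$ and $\mathcal E=\gamma$. In general, let $\mu_{(k)}$ be the minimum over $y$ of the $k$-th smallest of $\mu_{y1},\dots,\mu_{yc}$. The largest profile of the system has
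$$\mathcal E=\sum_{k=2}^{c}\Big(\sqrt{\log_c\tfrac{c}{k-1}}-\sqrt{\log_c\tfrac ck}\Big)\mu_{(k)}.$$
Thus $\mathcal E$ is a scalarization of the margins by an ordered weighted average.

### 2.2 Filter Trees

**Definition 3** (Filter tree) A filter tree is a finite rooted tree with a test at every node other than the root, and a nonempty list of classes at every leaf. A test is a conjunction of at most two polynomial inequalities in $x$, each of degree at most two. An input $x$ visits the root, and visits a child of a visited node if it passes that child's test. The output $L(x)$ is the union of the lists at the visited leaves.

Let $\deg v$ be the number of children of $v$, or the length of its list if $v$ is a leaf. We define
$$\operatorname{size}=\sum_v\deg v,\qquad\operatorname{cost}(x)=\sum_{v\text{ visited by }x}\deg v.$$
A random filter tree *serves* $X$ if $\mathbb P[y\in L(x)]\ge1/2$ for all $y\in\mathcal Y$ and $x\in X_y$.

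The model includes exhaustive search, label trees with linear routers, and Gaussian filter schemes. Each test in our constructions takes $O(n)$ real arithmetic operations and $O(n)$ storage. The size counts the index only, and not the parameters of the classifier.

For the regions (1), a knock-out tournament on $L(x)$ returns $y$ whenever $x\in X_y$ and $y\in L(x)$. Prediction therefore takes time $O(n\operatorname{cost}(x))$. With $j$ independent trees, the error on any distribution over $B\times\mathcal Y$ is at most $\mathbb P[x\notin X_y]+2^{-j}$. The first term is the class-pair margin error of the classifier, so the distribution need not be separable.

## 3 Prediction under an Arbitrary Margin Profile

### 3.1 Gaussian Tools

We use three known results.

**Theorem 1** (Majorizing measures; Talagrand (1987, 2021)) *There is an absolute constant $L_0\ge1$ with the following property. For every nonempty finite family $(u_y)_{y\in S}$ in $\mathbf R^n$, there are nonempty sets $S_0,S_1,\ldots\subseteq S$ with $|S_k|\le2^{2^k}$ such that, for all $y\in S$,*
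$$\sum_{k\ge0}2^{k/2}\min_{y'\in S_k}\|u_y-u_{y'}\|\le L_0\,\mathbb E\max_{y'\in S}g^\top u_{y'}.$$

**Theorem 2** (Hypercontractivity; Bonami (1970); Nelson (1973)) *Let $(\xi_i,\xi_i')$, $i=1,\dots,n$, be independent pairs with correlation $\alpha\in[0,1]$. Suppose that all are pairs of jointly Gaussian standard variables, or that all are pairs of uniform signs. If $q\ge1$, $p=1+\alpha^2(q-1)$ and $f\ge0$, then*
$$\mathbb E\big[\mathbb E[f(\xi')\mid\xi]^q\big]\le\big(\mathbb E f(\xi')^p\big)^{q/p}.$$

**Theorem 3** (Brascamp and Lieb (1976)) *If $\xi$ has a log-concave density with respect to a standard Gaussian measure, then $\operatorname{Var}(a^\top\xi)\le\|a\|^2$ for every vector $a$.*

### 3.2 Assigning Classes to Gaussian Directions

For nonempty $S\subseteq\mathcal Y$, define
$$W(S)=\min_{u_y\in C_y}\mathbb E\max_{y\in S}g^\top u_y,\qquad G(X)=\max_{S\neq\emptyset}|S|\,e^{-W(S)^2/2}.$$
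Put $\ell=\sqrt{2\ln c}$. Then $0\le W(S)\le\ell$ and $G(X)\ge1$.

The next lemma divides the Gaussian directions equally among the classes. For many classes, the directions assigned to the class have a large mean inner product with every point of that class.

**Lemma 4** *Let $S\subseteq\mathcal Y$ have $N\ge1$ elements. There are log-concave functions $\pi_y:\mathbf R^n\to(0,1]$, $y\in S$, a number $W\in[0,\ell]$ and a set $S^*\subseteq S$ such that:*

1. *$\sum_y\pi_y=1$, and $\mathbb E\pi_y(g)=1/N$ for all $y\in S$;*
2. *$Ne^{-W^2/2}\le(\ell+1)G(X)$ and $|S^*|\ge N/(\ell+3)$;*
3. *the vector $m_y=N\,\mathbb E[\pi_y(g)g]$ satisfies $m_y^\top x\ge W-3$ for all $y\in S^*$ and $x\in C_y$.*

*Proof* Let $\lambda=\ln c$, and consider the convex program
$$\begin{aligned}\underset{u,b}{\text{minimize}}\quad&\Psi=\frac1\lambda\,\mathbb E\ln\sum_{y\in S}e^{\lambda(g^\top u_y+b_y)}\\ \text{subject to}\quad&u_y\in C_y\ \ (y\in S),\qquad\sum_{y\in S}b_y=0.\end{aligned}\tag{2}$$
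Since $\Psi\ge\max_yb_y$, a minimizer exists. Fix one, and let $\pi_y(g)$ be proportional to $e^{\lambda(g^\top u_y+b_y)}$, normalized to sum to one. These functions are log-concave.

The derivatives of $\Psi$ in $b_y$ and $u_y$ are $\mathbb E\pi_y(g)$ and $m_y/N$. Optimality therefore gives item 1 and
$$m_y^\top x\ge m_y^\top u_y\qquad(x\in C_y).\tag{3}$$

If $\max_yb_y\ge\ell$, let $S'=S$. Otherwise let $S'=\{y\mid b_y\ge-1\}$. Since $\sum_yb_y=0$, we have $|S'|\ge N/(\ell+1)$ in both cases. Put $W=W(S')$. Then $\Psi\ge W-1$, and the first inequality of item 2 holds.

The integrand of $\Psi$ equals $\sum_y\pi_y(g)(g^\top u_y+b_y)$ plus $1/\lambda$ times the entropy of $\pi(g)$. This entropy is at most $\lambda$. Taking expectations and using item 1, we obtain
$$\frac1N\sum_{y\in S}m_y^\top u_y\ge\Psi-1\ge W-2.$$
Each $m_y^\top u_y$ is at most $\ell$, because Jensen's inequality gives
$$e^{\ell m_y^\top u_y}\le N\,\mathbb E\big[\pi_y(g)e^{\ell g^\top u_y}\big]\le c\,e^{\ell^2/2}=e^{\ell^2}.$$
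Hence $S^*=\{y\mid m_y^\top u_y\ge W-3\}$ has at least $N/(\ell+3)$ elements. Item 3 follows from (3). □

### 3.3 The Tree

**Theorem 5** *Fix $\epsilon>0$. Every class system $X$ is served by a random filter tree with linear tests, depth $O(1)$ and size $O(c^{1+\epsilon})$, whose expected cost is $O(c^{\epsilon}G(X))$ at every $x\in B$.*

*Proof* We may assume $\epsilon<1$. Put $K=\lceil1/\epsilon\rceil$. We first serve the set $S^*$ obtained from Lemma 4 for a given $S$.

Take a complete tree of depth $K$ in which every internal node has $T=\lceil N^{1/K}\rceil$ children. Give each node $v$ other than the root an independent standard Gaussian vector $g_v$ and the test
$$g_v^\top x\ge\theta,\qquad\theta=\frac{W-3}{\sqrt K}-2\sqrt K.$$
For a leaf whose path carries $g_1,\dots,g_K$, put $g=K^{-1/2}\sum_kg_k$. Its list is a single label drawn from $\pi(g)$. Given the vectors, the labels of different leaves are independent.

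*Success probability.* Fix $y\in S^*$, $x\in X_y$ and a leaf. Let $\mathbb P_y$ be the law of its path conditioned on its label being $y$. The density $N\pi_y(g)$ is log-concave and symmetric in $g_1,\dots,g_K$. Thus $g_k^\top x$ has mean $m_y^\top x/\sqrt K$ and, by Theorem 3, variance at most one. By Chebyshev's inequality, each test on the path fails with $\mathbb P_y$-probability at most $1/(4K)$.

Let $f_k=\mathbb E[\pi_y(g)\mid g_1,\dots,g_k]$. Apply Theorem 2 with $\alpha^2=k/K$, $q=1+\epsilon$ and $p=1+\epsilon k/K$. Since $\mathbb E\pi_y(g)^p\le1/N$,
$$\mathbb E_yf_k^{\epsilon}=N\,\mathbb Ef_k^{1+\epsilon}\le N^{1-q/p}\le N^{-\epsilon(1-k/K-\epsilon)}.$$
Put $R=(4K)^{1/\epsilon}c^\epsilon$. By Markov's inequality, the condition
$$f_k\le RN^{k/K-1}\tag{4}$$
fails with $\mathbb P_y$-probability at most $1/(4K)$ for each $k=0,\dots,K-1$.

Call a leaf good if it has label $y$, is visited by $x$, and satisfies (4) for all these $k$. Each leaf is good with probability at least $1/(2N)$. Hence the number $Z$ of good leaves has $\mathbb EZ\ge1/2$.

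Condition on the path and label of a good leaf. At most $T^{K-k}$ leaves share exactly $k$ edges with it, and each has label $y$ with probability $f_k$. By (4) and $T\le2N^{1/K}$, the expected number of other good leaves is at most $K2^KR$. Therefore
$$\mathbb P[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\mathbb EZ}{1+K2^KR}\ge\frac1{4K2^KR}.$$
So $\lceil4K2^KR\rceil$ independent copies output $y$ with probability at least $1/2$.

*Cost.* Any $x\in B$ passes each test independently with probability at most $e^{-\theta_+^2/2}$. Also $K\theta_+^2/2\ge W^2/2-(3+2K)\ell$. At each depth of one copy, the expected number of visited nodes is therefore at most
$$1+T^Ke^{-K\theta_+^2/2}\le1+2^K(\ell+1)e^{(3+2K)\ell}G(X)\le c^{o(1)}G(X).$$
Each node has degree at most $2c^\epsilon$, and one copy has size $O(c)$.

*All classes.* Start with $S=\mathcal Y$, serve $S^*$, and continue with $S\setminus S^*$. By Lemma 4, no class remains after $O(\ell\ln c)$ rounds. Attach all copies from all rounds to one root by trivial tests. The size is $O(c^{1+2\epsilon})$ and the expected cost is $O(c^{3\epsilon}G(X))$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. □

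### 3.4 From Gaussian Width to Margins

**Theorem 6** *There is an absolute constant $\kappa_1>0$ such that the following holds for every fixed $\epsilon>0$. Every class system with profile $h$ is served by a random filter tree with linear tests, depth $O(1)$ and size $O(c^{1+\epsilon})$, whose expected cost at every $x\in B$ is*
$$O\big(c^{1-\kappa_1\mathcal E(h)^2+\epsilon}\big).$$
*The implied constants depend only on $\epsilon$.*

*Proof* Write $\mathcal E=\mathcal E(h)$ and let $\kappa_1=1/(64L_0^2)$. By Theorem 5, it suffices to show $|S|e^{-W(S)^2/2}\le2c^{1-\kappa_1\mathcal E^2}$ for every nonempty $S$. This is clear if $|S|\le c^{1-\mathcal E^2/4}$, so assume that $S$ is larger.

Take points $u_y\in C_y$ attaining $W(S)$, and sets $S_k$ from Theorem 1. Put $d_k(y)=\min_{y'\in S_k}\|u_y-u_{y'}\|$. If $d_k(y)<2s$, then $\mu_{yy'}<s$ for some $y'\in S_k$. At most $2^{2^k}c^{1-h(s)}$ classes $y$ have this property. That number is at most $|S|/2$ whenever
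$$2^{k+1}\le H(s):=\big(h(s)-\mathcal E^2/4\big)_+\log_2c.$$
If $H(s)\ge2$, the largest such $k$ has $2^{k/2}\ge\frac12\sqrt{H(s)}$. Averaging the inequality of Theorem 1 over a uniform $y\in S$ gives
$$L_0W(S)\ge2\int_0^1\sum_{k\ge0}2^{k/2}\,\mathbb P[d_k(y)\ge2s]\,ds\ge\int_0^1\Big(\tfrac12\sqrt{H(s)}-1\Big)ds\ge\frac{\mathcal E\sqrt{\ln c}}4-1.$$
The last step uses $\sqrt{(h-\mathcal E^2/4)_+}\ge\sqrt h-\mathcal E/2$. It follows that $2L_0^2W(S)^2+2\ge\mathcal E^2\ln c/16$. Hence $W(S)^2/2\ge\kappa_1\mathcal E^2\ln c-1/2$, as required. □

Margins at different scales contribute together. For example, let $h(s)=\min\{1,\sigma^2/s^2\}$ for $s\le1/2$, and $h(s)=0$ otherwise, with $\sigma$ small. Keeping a single threshold $s$ gives an integral $s\sqrt{h(s)}\le\sigma$, whereas $\mathcal E(h)=\sigma\big(1+\ln\frac1{2\sigma}\big)$.

## 4 Time–Space Trade-off under a Uniform Margin

For $0<\gamma<1/\sqrt2$ and $\rho\ge0$, define
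$$\chi(\gamma,\rho)=\big(\sqrt{1-2\gamma^2}-\gamma\sqrt{2\rho}\big)_+^2.$$
We will use the identity
$$1+\rho-\big(\alpha+\sqrt{\rho(1-\alpha^2)}\big)^2=\big(\sqrt{1-\alpha^2}-\alpha\sqrt\rho\big)^2.\tag{5}$$

**Theorem 7** *Fix $0<\gamma<1/\sqrt2$, $\rho\ge0$ and $\epsilon>0$. Suppose that $\mu_{yy'}\ge\gamma$ for all $y\ne y'$. Then $X$ is served by a random filter tree of depth $O(1)$ and expected size $O(c^{1+\rho+\epsilon})$, whose expected cost is $O(c^{\chi(\gamma,\rho)+\epsilon})$ at every $x\in B$.*

*Proof* Let $a=\sqrt2\gamma$, and let $\delta\in(0,a/3]$ be a small constant. Put
$$\alpha=\min\{a-\delta,(1+\rho)^{-1/2}\},\qquad\beta=\alpha+\sqrt{\rho(1-\alpha^2)},\qquad\chi_0=1+\rho-\beta^2.$$
By (5), $\chi_0\ge0$, and $\chi_0\to\chi(\gamma,\rho)$ as $\delta\to0$. Further, put
$$\zeta=\delta^3/2,\qquad D=\lceil(1+\zeta^{-2})^2\rceil,\qquad K=\lceil(D+1)/\delta\rceil,\qquad\eta=\sqrt{2\ln c/K}.$$
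With $\bar\Phi$ the standard Gaussian tail, let
$$p_0=\bar\Phi(\eta)\bar\Phi(\sqrt\rho\,\eta),\qquad T=\lceil\ln(2K)/p_0\rceil=O(c^{(1+\rho)/K}\ln c),\qquad P=\lceil c^{(2+\rho)/K}\rceil.$$

*Construction.* A node has a set $S$ of classes, a center $z$, a closed region $Q$ and a level $k$. The region meets $X_y$ for every $y\in S$, and $\|x-z\|\le1$ on $Q$. The root is $(\mathcal Y,0,B,0)$. A node of level $K$ is a leaf with list $S$.

At a node of lower level, let $u_y$ be the shortest vector in $\operatorname{conv}(X_y\cap Q)-z$. Then
$$u_y^\top(x-z)\ge\|u_y\|^2\qquad(x\in\operatorname{conv}(X_y\cap Q)).\tag{6}$$
Let $F=\{y\in S\mid\|u_y\|\ge a-\delta\}$, and put $\hat u_y=u_y/\|u_y\|$ for $y\in F$. Call $y,y'\in F$ neighbors if $\hat u_y^\top\hat u_{y'}\ge\delta^2/2$. We create the following children, omitting those without classes.

1. *Remainder.* One leaf with a trivial test lists $S\setminus F$.
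2. *Splits.* If $F\ne\emptyset$, draw $P$ pivots independently and uniformly from $F$. Assign each class of $F$ to its first neighboring pivot, if it has one. A pivot with direction $e$ has two children of level $k$. The positive child has the test $e^\top(x-z)>\zeta$ and the center $z+\zeta e$. The negative child has the opposite test and the center $z$. Each child intersects $Q$ with the closed halfspace of its test, and keeps those classes assigned to the pivot whose sets meet the new region.
3. *Filters.* Draw $T$ independent Gaussian vectors. Each vector $g$ gives a child of level $k+1$ with the same $z$ and $Q$. Its test is $g^\top(x-z)>\beta\eta\|x-z\|$, which is a conjunction of a linear and a quadratic inequality. It keeps the unassigned classes $y\in F$ with $g^\top\hat u_y\ge\eta$.

*The remainder is small.* Let $j=|S\setminus F|$. Since $\|u_y-u_{y'}\|^2\ge2a^2$, summing over the pairs in $S\setminus F$ gives
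$$j(j-1)a^2\le\sum_{y<y'}\|u_y-u_{y'}\|^2\le j\sum_y\|u_y\|^2\le j^2(a-\delta)^2.$$
Hence $j\le1/\delta$.

*A path has at most $D$ splits.* A positive split decreases $\|x-z\|^2$ by at least $\zeta^2$ at every point of the new region. It therefore preserves $\|x-z\|\le1$, and occurs at most $\zeta^{-2}$ times on a path.

Now fix a class $y$ in the last node of the path, and consider a negative split with direction $e$. We have $e^\top u_y\ge(\delta^2/2)(a-\delta)\ge2\zeta$. The new shortest vector $u_y'$ has $e^\top u_y'\le\zeta$. By (6),
$$\|u_y'\|^2\ge\|u_y\|^2+\|u_y'-u_y\|^2\ge\|u_y\|^2+\zeta^2.$$
Filters do not change $u_y$, and its norm never exceeds one. So a part of the path without positive splits has at most $\zeta^{-2}$ negative splits. This proves the claim, and the depth is $O(1)$.

*Success probability.* Let $x\in X_y$ visit an internal node containing $y$. If $y$ belongs to the remainder or is assigned to a pivot, then $x$ visits a child containing $y$.

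Otherwise, (6) shows that $x\ne z$ and that $\hat x=(x-z)/\|x-z\|$ satisfies $\hat u_y^\top\hat x\ge\alpha$. A bivariate Gaussian orthant probability increases with the correlation. Hence, for independent standard Gaussians $Z_1,Z_2$, a filter child both contains $y$ and is visited with probability at least
$$\mathbb P\big[Z_1\ge\eta,\ \alpha Z_1+\sqrt{1-\alpha^2}Z_2>\beta\eta\big]\ge p_0.$$
All $T$ filters fail with probability at most $1/(2K)$. There are at most $K$ filter steps, so the tree serves $X$.

*Size.* At a node, a class enters at most two remainder or split children, or else at most $Tc^{-1/K}=O(c^{\rho/K}\ln c)$ filter children in expectation. It therefore belongs to $O(c^\rho\ln^Kc)$ nodes in expectation. Every node contains a class, so the size bound follows.

*Cost.* Fix any $x\in B$ and a visited internal node. If $x=z$, no filter child is visited. Otherwise define $\hat x$ as above, and let $F'=\{y\in F\mid\hat u_y^\top\hat x>\delta\}$.

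If $j$ classes of $F'$ are pairwise non-neighbors, the squared norm of the sum of their directions lies between $j^2\delta^2$ and $j+j^2\delta^2/2$. Thus $j\le2/\delta^2$. Let $n_y$ be the number of neighbors of $y$ in $F$, including itself. In a random order of $F'$, the classes that precede all their other neighbors in $F'$ are pairwise non-neighbors. Taking expectations gives $\sum_{y\in F'}1/n_y\le2/\delta^2$.

A class $y$ is unassigned with probability $(1-n_y/|F|)^P\le|F|/(Pn_y)$. Hence the expected number of unassigned classes in $F'$ is at most $2|S|/(\delta^2P)$.

For $y\in F\setminus F'$, we have $\|\hat u_y+\beta\hat x\|^2\le(1+\beta^2)(1+\delta)$. A visited filter child containing $y$ has $g^\top(\hat u_y+\beta\hat x)\ge(1+\beta^2)\eta$. This event has probability at most $c^{-(1-\delta)(1+\beta^2)/K}$.

Give every node other than a remainder leaf the weight $\omega=c^{1-k/K}+|S|$. The expected total weight of the visited filter children of a visited node is at most
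$$Tc^{-\beta^2/K}c^{1-(k+1)/K}+Tc^{-(1-\delta)(1+\beta^2)/K}|S|+\frac{2T|S|}{\delta^2P}\le Mc^{-1/K}\omega,$$
where $1\le M=O\big(c^{(\chi_0+\delta(2+\rho))/K}\ln c\big)$. The visited split children have disjoint class sets, and there are at most $P$ of them. Their total weight is at most $P\omega$.

There are $O(1)$ possible orders of splits and filters along a path. The expected total weight of the visited nodes of level $k$ is thus $O(P^DM^kc^{1-k/K})$. Consequently, both the number of visited nodes and the total length of the visited lists have expectation $O(P^DM^K)$. A node has at most $2P+T+1$ children, so
$$\mathbb E\operatorname{cost}(x)=O\big(P^{D+1}M^K\ln c\big)=O\big(c^{\chi_0+2\delta(2+\rho)}\ln^{K+1}c\big).$$
A sufficiently small $\delta$ gives the theorem. □

## 5 Lower Bounds

### 5.1 Random Class Systems

The region of a node is the set of inputs that visit it. Let $\Omega\subset\mathbf R^n$ have $2^n$ points. Quadratic inequalities have VC dimension $O(n^2)$, so by Sauer's lemma the tests define $2^{O(n^3)}$ subsets of $\Omega$. Hence there is an integer $V=O(Hn^3)$ such that the regions of all filter trees of depth at most $H$ define at most $2^{V-4}$ subsets of $\Omega$.

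**Lemma 8** *Let $\nu$ be the uniform distribution on $\Omega$. Let $\mathcal D_1,\dots,\mathcal D_c$ be i.i.d. random distributions on $\Omega$ with mean $\nu$. Let $\tau>0$ and $\Lambda\ge1$, put $\tau_A=\max\{\tau,\Lambda\nu(A)\}$, and assume that*
$$\mathbb E\big[\mathcal D_y(A)\,1_{\mathcal D_y(A)>\tau_A}\big]\le\tau_A/c\qquad\text{for all }A\subseteq\Omega.\tag{7}$$
*With probability at least $3/4$, the distributions have the following property. Draw $y$ uniformly and $x\sim\mathcal D_y$. If a random filter tree, which may depend on the distributions, has depth at most $H$, expected size at most $c/(8V\tau)$ and $\mathbb P[y\in L(x)]\ge3/8$, then*
$$\mathbb E\operatorname{cost}(x)\ge\frac c{16V\Lambda}.$$

*Proof* The cost is always at least one, so we may assume $\Lambda\le c/(16V)$. Put $\bar{\mathcal D}=\frac1c\sum_y\mathcal D_y$. Call $y$ exceptional for $A$ if $\mathcal D_y(A)>\tau_A$. By (7), this has probability at most $1/c$. So a fixed $A$ has $V$ or more exceptional classes with probability at most $1/V!\le2^{1-V}$.

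Suppose that $\tau_A=\Lambda\nu(A)$. By (7), the independent variables $\min\{\mathcal D_y(A)/\tau_A,1\}$ have mean at least $1/\Lambda-1/c\ge1/(2\Lambda)$. By the Chernoff bound, their sum is at least $c/(4\Lambda)$, except with probability $e^{-c/(16\Lambda)}\le e^{-V}$. In that case $\tau_A\le4\Lambda\bar{\mathcal D}(A)$.

By the union bound, with probability at least $3/4$ every possible region $A$ has at most $V$ exceptional classes and satisfies
$$\tau_A\le\tau+4\Lambda\bar{\mathcal D}(A).\tag{8}$$

Fix such distributions and a deterministic tree with regions $A_v$. Let $L_v$ consist of the classes that are not exceptional for $A_v$, and are either listed at $v$ or exceptional for the region of a child of $v$. Then $|L_v|\le V\deg v$.

Suppose that $y\in L(x)$, and take the path to a visited leaf listing $y$. No class is exceptional at the root, because $\Lambda\ge1$. The last node $v$ of the path at which $y$ is not exceptional satisfies $y\in L_v$ and $x\in A_v$. By (8),
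$$\mathbb P[y\in L(x)]\le\frac1c\sum_v\sum_{y\in L_v}\mathcal D_y(A_v)\le\frac Vc\Big(\tau\cdot\operatorname{size}+4\Lambda\,\mathbb E\operatorname{cost}(x)\Big).$$
Averaging over the random tree proves the lemma. □

### 5.2 Uniform Margins

**Theorem 9** *Fix $0<\gamma<1/\sqrt2$, $\rho\ge0$ and $\epsilon>0$. There is $\delta>0$ such that, for all large $c$, some linear classifier in dimension $n=\lceil\ln^2c\rceil$ has the following properties. Its regions (1) with $\gamma_{yy'}=\gamma$ are nonempty. Every random filter tree that serves them, with depth at most $c^\delta$ and expected size at most $c^{1+\rho}$, has expected cost at least $c^{\chi(\gamma,\rho)-\epsilon}$ at some $x\in\bigcup_yX_y$.*

*Proof* Let $\Omega=\{\pm n^{-1/2}\}^n$ and $\alpha\in(\sqrt2\gamma,1)$. Draw $w_1,\dots,w_c$ independently and uniformly from $\Omega$, and set all biases to zero. Let $\mathcal D_y$ be the law obtained by flipping each sign of $w_y$ independently with probability $(1-\alpha)/2$.

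For $x\sim\mathcal D_y$ and $y'\ne y$, the variables $(w_y-w_{y'})^\top x$ and $\|w_y-w_{y'}\|^2$ have means $\alpha$ and $2$. By Hoeffding's inequality, each deviates by a fixed amount with probability at most $e^{-c_0n}$, for some constant $c_0>0$. Since $\alpha>\sqrt2\gamma$, a union bound and Markov's inequality show that, with probability $1-o(1)$, the weight vectors are distinct and
$$\sum_y\mathcal D_y(\Omega\setminus X_y)\le c^{-2-\rho}.\tag{9}$$
In particular, all regions are nonempty. If $\chi(\gamma,\rho)\le\epsilon$, nothing more is needed.

Otherwise choose $\alpha$ close to $\sqrt2\gamma$ and $\delta$ small, so that $r=\rho+2\delta$ satisfies
$$\alpha\sqrt r<\sqrt{1-\alpha^2},\qquad\chi':=\big(\sqrt{1-\alpha^2}-\alpha\sqrt r\big)^2\ge\chi(\gamma,\rho)-\epsilon+2\delta.$$
Put $\tau=c^{-r}$, $\Lambda=c^{1-\chi'}$ and $\beta=\alpha+\sqrt{r(1-\alpha^2)}$. By (5), $\tau/\Lambda=c^{-\beta^2}$. Let
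$$q=\frac{\sqrt{1-\alpha^2}}{\alpha\sqrt r}>1,\qquad p=1+\alpha^2(q-1)=\frac{\beta\sqrt{1-\alpha^2}}{\sqrt r}.$$
Then $\beta^2q/p-rq=\big(\beta-\sqrt{r(1-\alpha^2)}\big)/\alpha=1$. Apply Theorem 2 to the indicator of $A$. Since $\nu(A)\le\tau_A/\Lambda$ and $\tau_A\ge\tau$,
$$\mathbb E\Big(\frac{\mathcal D_y(A)}{\tau_A}\Big)^q\le\Lambda^{-q/p}\tau_A^{q/p-q}\le\Lambda^{-q/p}\tau^{q/p-q}=\frac1c.$$
This implies (7).

Fix weight vectors for which both (9) and the conclusion of Lemma 8 hold, with $H=c^\delta$ and $V=O(c^\delta\ln^6c)$. For large $c$, a tree as in the theorem meets the size and success conditions of the lemma. Its average cost is therefore at least $c^{\chi'}/(16V)$. The cost never exceeds the size, so by (9) the inputs outside $\bigcup_yX_y$ contribute at most $1/c$ to this average. The theorem follows. □

Since $\chi$ is continuous in $\rho$, Theorems 7 and 9 give the same exponent.

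### 5.3 Arbitrary Profiles

The hard system for a general profile has one block of noisy coordinates for each scale of margins. The squared radius of the ball is divided among the blocks so that an input reveals little about its class.

**Theorem 10** *There is an absolute constant $\kappa_2$ such that the following holds. Fix a profile $h$ with $\mathcal E(h)>0$ and $h(s)=0$ for $s>1/2$. There is $\delta>0$ such that, for all large $c$, some class system in dimension $O(\ln c)$ has the following properties. It has profile $h$, and all margins between distinct classes are positive. Every random filter tree that serves it, with depth at most $c^\delta$ and expected size at most $c^{1+\delta}$, has expected cost at least*
$$c^{1-\kappa_2\mathcal E(h)^2}$$
*at some $x\in\bigcup_yX_y$.*

*Proof* *Scales.* Write $\mathcal E=\mathcal E(h)$. Put $s_0=1/2$ and $s_l=2^{-9-l}$ for $l\ge1$. Choose $J\ge1$ with $s_J\le\mathcal E$. Put $h_l=h(s_{l+1})$ for $0\le l<J$, and $h_J=1$. Since $h$ is nonincreasing,
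$$h_0\le2^{20}\mathcal E^2,\qquad\sum_{l=1}^Js_l\sqrt{h_l}\le5\mathcal E.\tag{10}$$
For the second inequality, the term with index $l<J$ is at most $4\int_{s_{l+2}}^{s_{l+1}}\sqrt h$. To obtain profile $h$ and positive margins, it suffices to ensure
$$|\{y'\mid\mu_{yy'}<s_l\}|\le c^{1-h_l}\qquad(y\in\mathcal Y,\ 0\le l\le J).\tag{11}$$
Indices with $h_l=0$ impose no condition, and we omit them from now on.

*Construction.* Block $l$ has $d_l=\lceil3200\,h_l\ln c\rceil$ coordinates, each with values $\pm\sigma_l/\sqrt{d_l}$. We set $\sigma_0^2=2/3$ and $\alpha_0=1$. For $l\ge1$ we set
$$\sigma_l^2=(240s_l)^2+\frac{s_l\sqrt{h_l}}{30\,\mathcal E},\qquad\alpha_l=\frac{120s_l}{\sigma_l}\le\frac12.$$
By (10), $\sum_l\sigma_l^2\le1$, so the resulting product set $\Omega$ lies in $B$. Also $h_l\alpha_l^2\le30\cdot120^2\,\mathcal E s_l\sqrt{h_l}$ for $l\ge1$. Using (10) again, we obtain
$$I:=\sum_ld_l\alpha_l^2\le\kappa\,\mathcal E^2\ln c+J+1\tag{12}$$
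for an absolute constant $\kappa$.

Put $k=s_J^{-2}$. Choose $\delta\in(0,\mathcal E^2]$ with $9k\delta\le h_l$ for all retained $l$, and let $M=\lceil c^{4\delta}\rceil$. Independently for each class, draw a uniform prototype from $\Omega$. Given the prototype, draw $M$ independent points by flipping each of its signs in block $l$ independently with probability $(1-\alpha_l)/2$. These points form $X_y$, and $\mathcal D_y$ is their empirical distribution.

*Margins.* Condition on the points of class $y$. We claim that, for $y'\ne y$ and large $c$,
$$\mathbb P[\mu_{yy'}<s_l]\le c^{-3h_l}.\tag{13}$$
Block $0$ has no noise. Except with probability $e^{-d_0/32}$, the two prototypes differ in at least $3d_0/8$ of its coordinates. The hulls are then at distance at least one, which proves (13) for $l=0$.

Let $l\ge1$. By sampling from a convex combination, every point of a hull is within $k^{-1/2}=s_J$ of an average of $k$ of its points, with repetition allowed. If $\mu_{yy'}<s_l$, two such averages are at distance less than $4s_l$. There are at most $M^{2k}$ choices of their indices. Fix one choice.

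In block $l$, the coordinates of the average from class $y'$ are independent and symmetric. Let $\xi$ be one of them, divided by $\sigma_l/\sqrt{d_l}$. Given a positive prototype sign, $\xi=\alpha_l+Z$, where $Z$ is a weighted sum of independent centered signs. Each has kurtosis $(1+3\alpha_l^2)/(1-\alpha_l^2)\le3$. Hence $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and
$$\mathbb E\xi^4\le8\alpha_l^4+8\,\mathbb EZ^4\le24(\mathbb E\xi^2)^2.$$
The Paley–Zygmund inequality gives $\mathbb P[|\xi|\ge\alpha_l/2]\ge1/50$. By symmetry, $\xi$ differs from any fixed number by at least $\alpha_l/2$ with probability at least $1/100$.

By the Chernoff bound, at least $d_l/200$ coordinates of the two averages differ by this amount, except with probability $e^{-d_l/800}\le c^{-4h_l}$. Their distance is then at least $\sigma_l\alpha_l/(2\sqrt{200})>4s_l$. Since $M^{2k}\le c^{h_l}$ for large $c$, (13) follows.

Given class $y$, the events in (13) are independent over $y'$. Put $t=\lfloor c^{1-h_l}\rfloor$. At least $t$ of them occur with probability at most $(2ec^{-2h_l})^t$. This is $o(1/c)$, because either $h_l=1$ or $t\to\infty$. A union bound shows that (11) holds with probability $1-o(1)$.

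*Cost.* Given the prototype, the density of a point with respect to $\nu$ has second moment $\prod_l(1+\alpha_l^2)^{d_l}\le e^I$. Put $\tau=c^{-3\delta}$ and $\Lambda=36e^I/\tau$. By the Cauchy–Schwarz inequality, the point lies in $A\subseteq\Omega$ with probability at most
$$\sqrt{e^I\nu(A)}=\tfrac16\sqrt{\tau\Lambda\nu(A)}\le\tau_A/6.$$
The Chernoff bound gives $\mathbb P[\mathcal D_y(A)>\tau_A]\le2^{-M\tau}\le\tau/c$ for large $c$. Thus (7) holds.

Fix a system satisfying both (11) and the conclusion of Lemma 8, with $H=c^\delta$ and $V=O(c^\delta\ln^3c)$. For large $c$ we have $c^{1+\delta}\le c/(8V\tau)$. By (12) and $\delta\le\mathcal E^2$, a tree as in the theorem has average cost at least
$$\frac c{16V\Lambda}\ge c^{1-(\kappa+5)\mathcal E^2}.$$
This proves the theorem with $\kappa_2=\kappa+5$. □

For this system, the margin regions of the hard-margin OVO classifier contain the sets $X_y$ and have the same class-pair margins. The lower bound therefore applies to that classifier as well.

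## 6 Concluding Remarks

We have shown that class-pair geometric margins control prediction time. For filter trees of almost linear size and the depths considered here, the worst-case speed-up under a profile vanishing above $1/2$ is $c^{\Theta(\mathcal E^2)}$. Under a uniform margin, the whole trade-off is given by the exponent $\chi(\gamma,\rho)$. The scalarization $\mathcal E$ behaves differently from a norm of reciprocal margins. One nearly inseparable pair makes such a norm arbitrarily large, but changes $\mathcal E$ very little when $c$ is large.

Several questions remain open. The lower bounds hold for filter trees, and we do not prove them for general data structures. The constants $\kappa_1$ and $\kappa_2$ are far apart. The classes in Theorem 10 are separated pairwise, and it is not known whether the same bound holds when one linear classifier realizes the profile. Finally, we have not analyzed the time needed to solve (2), and the constants hidden in our bounds are large. Whether these trees, or training for a large $\mathcal E$, help at practical values of $c$ requires experiments.

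## References

Andoni A, Razenshteyn I (2015) Optimal data-dependent hashing for approximate near neighbors. In: STOC, pp 793–801

Andoni A, Razenshteyn I (2016) Tight lower bounds for data-dependent locality-sensitive hashing. In: SoCG

Andoni A, Laarhoven T, Razenshteyn I, et al (2017) Optimal hashing-based time-space trade-offs for approximate near neighbors. In: SODA, pp 47–66

Aurenhammer F, Hoffmann F, Aronov B (1998) Minkowski-type theorems and least-squares clustering. Algorithmica 20:61–76

Becchetti L, Clementi A, Gualà L, et al (2026) A tour of locality sensitive filtering on the sphere. arXiv:2604.24323

Becker A, Ducas L, Gama N, et al (2016) New directions in nearest neighbor searching with applications to lattice sieving. In: SODA, pp 10–24

Bengio S, Weston J, Grangier D (2010) Label embedding trees for large multi-class tasks. In: NIPS

Bonami A (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. Annales de l'Institut Fourier 20(2):335–402

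Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22:366–389

Choromanska A, Langford J (2015) Logarithmic time online multiclass prediction. In: NIPS

Daumé III H, Karampatziakis N, Langford J, et al (2017) Logarithmic time one-against-some. In: ICML. arXiv:1606.04988

Fernique X (1976) Évaluations de processus gaussiens composés. In: Probability in Banach Spaces, Lecture Notes in Mathematics 526. Springer

Kushilevitz E, Ostrovsky R, Rabani Y (2000) Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM Journal on Computing 30(2):457–474

Kusunoki Y, Tatsumi K (2023) Multi-class support vector machine based on minimization of reciprocal-geometric-margin norms. Preprint. https://doi.org/10.21203/rs.3.rs-3507410/v1

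Nelson E (1973) The free Markoff field. Journal of Functional Analysis 12:211–227

Panigrahy R, Talwar K, Wieder U (2010) Lower bounds on near neighbor search via metric expansion. In: FOCS, pp 805–814

Pham N (2020) Sublinear maximum inner product search using concomitants of extreme order statistics. arXiv:2012.11098

Platt JC, Cristianini N, Shawe-Taylor J (2000) Large margin DAGs for multiclass classification. In: NIPS 12, pp 547–553

Shrivastava A, Li P (2014) Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). In: NIPS

Talagrand M (1987) Regularity of Gaussian processes. Acta Mathematica 159:99–149

Talagrand M (2021) Upper and Lower Bounds for Stochastic Processes, 2nd edn. Springer

Tatsumi K, Tanino T (2014) Support vector machines maximizing geometric margins for multi-class classification. TOP 22(3):815–840
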